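# Single-error Detection in Networks: A Min-cut Theorem without Oversized Edges, and Undecidability with Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic communication from one source to one terminal over an acyclic network. An omniscient adversary may corrupt one edge from a given set, and the terminal must never accept a wrong message. Call an edge *oversized* if its capacity exceeds the maximum flow from its head to the terminal. When no vulnerable edge is oversized, we determine the capacity for every topology and all integer edge capacities. It is a minimum over pairs of disjoint cuts, computable in polynomial time. The hypothesis is sharp. If edges may be oversized by any fixed factor greater than one, it is undecidable whether the capacity reaches a given integer. The same holds when every edge is vulnerable and has capacity 1 or 5. The proof is a reduction from multiple-unicast network coding. As an application of the min-cut theorem, we show that with a reliable zero-rate public channel, correcting one faulty edge costs exactly as much as deleting it, in every acyclic network.

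## I. Introduction

Suppose that a source communicates with a terminal through a network of noiseless channels, one of which is controlled by an adversary who knows the message and the code. The terminal may be asked to correct the error, or only to detect it. If all channels have unit capacity and all are vulnerable, the theory begun by Yeung and Cai [1], [2] settles both problems. Correction costs two units of the minimum cut, and detection costs one.

Much less is known when the capacities differ or some channels are protected. For correction, Kim, Ho, Effros and Avestimehr [3], Kosut, Tong and Tse [4], and Beemer, Kılıç and Ravagnani [5] give bounds, solve special families, and show that linear codes do not suffice. Detection has been studied for randomized codes against an adversary with limited knowledge [6], and for linear codes through matroids [7]. We know of no formula for the deterministic detection capacity of general non-uniform networks.

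Huang, Langberg and Kliewer [8], extending [9], show that deciding whether a given rate is exactly feasible for single-error correction is as hard as multiple-unicast network coding. They also observe that their reduction does not preserve capacity, because one spare bit lets a relay report a failed comparison. They ask whether a reduction between capacities exists. Behind this question lies another: how much can comparisons at relays achieve?

In this paper we answer the latter question for the detection of one error. If no vulnerable edge is oversized, comparisons attain a cut bound in every acyclic network (Theorem 1). This covers all unit-capacity networks with arbitrary protected edges, and all networks in which each vulnerable edge could have its contents forwarded to the terminal. If edges may be even slightly oversized, the capacity is undecidable (Theorem 2 and Corollary 3).

Both results carry over to correction. The first gives the correction capacity of every acyclic network with one faulty edge and a zero-rate public channel (Corollary 2). The second gives the reduction asked for in [8] when the multiple-unicast messages start at one node (Corollary 4). For separated sources, it gives a reduction from a relaxed notion of feasibility defined in Section II.

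Our relays compare inner products. This idea goes back to Behrend [10] and underlies the polytope codes of [4]; a related quadratic argument appears in [11]. We add two steps. The trek separation theorem of algebraic statistics [12] yields a code that protects any one prescribed edge, and polynomial interpolation merges these codes without loss of rate. The reduction uses the conditional copies of Zhang and Yeung [13]. Undecidability then follows from a theorem of Yashfe [14]. Exact solvability of error-free networks with general demands was proved undecidable by Li [15].

## II. Models

A network is a finite directed acyclic multigraph with positive integer capacities $c_f$. In a code of length $n$, edge $f$ carries $nc_f$ bits, computed deterministically from the inputs of its tail.

### A. Multiple-unicast Network Coding

A *network coding instance* consists of an error-free network and messages $M_j$ of $nr_j$ bits, where the rates $r_j$ are integers. Each message is an input of one node and is demanded by one or more nodes. A *multiple-unicast instance* has $k$ messages of unit rate, the $i$-th held by $s_i$ and demanded only by $t_i$. These nodes need not be distinct.

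A code *satisfies* a tuple of messages if all demands are decoded correctly on that tuple. An instance is *weakly feasible* if, for every $\epsilon>0$, some code of some length $n$ satisfies at least a fraction $2^{-\epsilon n}$ of the tuples. By repeating the code, $n$ may be replaced by any multiple.

Asymptotic feasibility of unit rate, in the sense of [8], means that every smaller rate is achievable with vanishing error. It clearly implies weak feasibility. The converse holds when one node holds all the messages (compare [16]). To see this, give each value of each message an independent random label of $\lfloor(1-2\epsilon)n\rfloor$ bits. The number of satisfied tuples with prescribed labels has variance at most $2^{k-\epsilon n}$ times its squared mean. Hence, for large $n$ and some labeling, almost every tuple of labels can be conveyed by sending a satisfied tuple. We do not claim the converse for separated sources.

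### B. Single-source Single-terminal Network Error Detection

An instance $\mathcal I_d=(\mathcal G,s,t,\mathcal U)$ consists of a network, a source without incoming edges, a terminal, and a set $\mathcal U$ of *vulnerable* edges. Nodes with no path to $t$ are irrelevant and are deleted. The adversary may replace the signal on one edge of $\mathcal U$ by any string.

The decoder outputs a message or an alarm $\bot$. It must output the transmitted message when there is no error, and either that message or $\bot$ otherwise. Every such code has the following property.

**(P)** If $m\ne m'$ and $m$ is sent, then under no admissible error does the terminal receive the error-free input of $m'$.

The capacity $C(\mathcal I_d)$ is the supremum of $n^{-1}\log_2|\mathcal M|$ over codes with message set $\mathcal M$. Allowing failure on a vanishing fraction of messages, as in [8], gives the same capacity, since those messages can be discarded. The *correction capacity* is defined in the same way with $\bot$ forbidden.

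Write $\lambda(u,t)$ for the maximum flow from $u$ to $t$, with $\lambda(t,t)=\infty$. Write $\lambda_e$ for the maximum flow from $s$ to $t$ in $\mathcal G-e$. An edge $e$ with head $h_e$ is *oversized* if $c_e>\lambda(h_e,t)$.

## III. A Min-cut Theorem for Network Error Detection

Let $c(S)$ be the total capacity of the edges leaving a node set $S$, and let $c_{-e}(S)$ be the same sum with $e$ omitted. Define

$$
\mu_e=\min\{c_{-e}(S)+c(T):\ S\cap T=\emptyset,\ s\in S,\ h_e,t\in T\},
$$

$$
\mu=\min\{\lambda(s,t),\ \min_{e\in\mathcal U}\mu_e\}.
$$

**Theorem 1.** *Every instance satisfies $C(\mathcal I_d)\le\mu$. If no edge of $\mathcal U$ is oversized, then $C(\mathcal I_d)=\mu$.*

Minima over two disjoint cuts can be found by maximum flow, as in [17]. Take $\mathcal G-e$ and a reversed copy of $\mathcal G$ on nodes $v'$, and add edges $v\to v'$ of infinite capacity. Then $\mu_e$ is the minimum cut from $s$ to $\{h_e',t'\}$. Thus $\mu$ is computable in polynomial time.

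The capacity can exceed $\min_e\lambda_e$. For example, take unit edges $s\to h$, $h\to t$, $h\to v$, $v\to t$ and an edge $s\to v$ of capacity 2. If only $e=(s,h)$ is vulnerable, then $\mu=2$ and $\lambda_e=1$.

*Proof (upper bound in Theorem 1).* The bound $\lambda(s,t)$ holds even without errors. Fix $e\in\mathcal U$ and a pair $S,T$ attaining $\mu_e$, and let $W$ be the set of remaining nodes.

If $|\mathcal M|>2^{n\mu_e}$, two messages $m\neq m'$ give equal signals on all edges other than $e$ that leave $S$ or $T$. These include all edges entering $W$. Since $s\notin W$, the two messages also agree on all edges leaving $W$.

Send $m$, and replace the signal on $e$ by its value under $m'$. By induction in topological order, nodes of $S\cup W$ receive their inputs under $m$, and nodes of $T$ receive their inputs under $m'$. This contradicts (P). ∎

For the lower bound, put $R=\mu$ and assume $R\ge1$. We first work with linear codes over the reals.

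Split each edge $f$ into $c_f$ *strands*. Give $s$ an additional $R$ incoming strands, which hold the message. Give every node $R+\sum_fc_f$ outgoing *loose* strands, which lead nowhere and are never transmitted. The loose strands of $t$ form the *output*.

A vector $\theta$ assigns a coefficient to each pair of an incoming and an outgoing strand at a node. Each strand carries a row vector in $\mathbb R^L$, namely the corresponding linear combination of the inputs of its tail. For a message $m\in\mathbb R^{R\times L}$, write the input of node $v$ and the output as

$$Y_v=G_v(\theta)m,\qquad O=G(\theta)m.$$

An additive error $\delta\in\mathbb R^{c_e\times L}$ on $e$ changes these to

$$\tilde Y_v=Y_v+B_{e,v}(\theta)\delta,\qquad \tilde O=O+B_e(\theta)\delta .$$

We say that $(m,\delta)$ *passes* if $\tilde Y_v\tilde Y_v^{\top}=Y_vY_v^{\top}$ at every node $v$. We say that $\theta$ *protects* $e$ if $G(\theta)$ has rank $R$ and, for every $L$, each passing pair has $B_e(\theta)\delta=0$.

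**Lemma 1.** *Each $e\in\mathcal U$ is protected by some rational vector $\theta_e$.*

The proof rests on a rank computation. Fix $e$, and write $h=h_e$ and $c=c_e$. If $h$ receives $y$ on $e$, a strand $f$ outside $e$ carries $\alpha_fm+\beta_fy$, for row vectors $\alpha_f,\beta_f$ depending on $\theta$. Write the output as $Am+By$, and the error-free signal on $e$ as $Xm$. Thus $G=A+BX$. Given weights $\omega_f$, define the $c\times R$ matrix

$$\Omega=\sum_f\omega_f\,\beta_f^{\top}\alpha_f .$$

**Lemma 2.** *There are rational $\theta$ and $\omega$ such that $A+BX$ has rank $R$ and $\ker A\cap\ker\Omega=0$.*

*Proof.* We use the trek separation theorem for acyclic graphs [12], stated here with arcs reversed.

> Let a finite acyclic digraph have an indeterminate weight on each arc and an indeterminate $\omega_f$ at each vertex. Let $\pi(i,f)$ be the sum, over paths from $i$ to $f$, of the products of arc weights, with $\pi(i,i)=1$. For vertex sets $I,J$, consider the matrix
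> $$\Sigma=\Big(\sum_f\omega_f\,\pi(i,f)\,\pi(j,f)\Big)_{i\in I,\,j\in J}.$$
> Its rank is the least value of $|C_I|+|C_J|$ over pairs of vertex sets with the following property. Whenever a path from $I$ and a path from $J$ end at the same vertex, the first meets $C_I$ or the second meets $C_J$.

Take the strands as vertices and the entries of $\theta$ as arc weights, omitting all arcs into the strands of $e$. Add $R$ new incoming strands at $t$, with arcs to all output strands. Let $J$ consist of the message strands, and let $I$ consist of the strands of $e$ and the new strands. The rows of $\Sigma$ indexed by $e$ form $\Omega$. The other rows are combinations of rows of $A$.

We show that $\Sigma$ has rank $R$. Suppose that a pair as in the theorem has $|C_I|+|C_J|<R$. Let $S$ be the set of nodes with an incoming strand reachable from $J$ by a path avoiding $C_J$. Define $T$ in the same way from $I$ and $C_I$. Then $s\in S$ and $t\in T$. Every node has a loose strand outside $C_I\cup C_J$, so $S\cap T=\emptyset$.

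Apart from the strands of $e$, every strand of an edge leaving $S$ lies in $C_J$, and every strand of an edge leaving $T$ lies in $C_I$. If $h\in T$, this gives $|C_I|+|C_J|\ge\mu_e$. If $h\notin T$, then $C_I$ contains all strands of $e$, so $|C_I|+|C_J|\ge c(S)\ge\lambda(s,t)$. Both cases contradict $R=\mu$.

Hence some $R\times R$ minor of $\Sigma$ is a nonzero polynomial. So is some $R\times R$ minor of $G$, as routing along $R$ disjoint paths shows. Choose a rational point at which neither vanishes. ∎

*Proof (of Lemma 1).* Take $\theta,\omega$ from Lemma 2. We will change only the way in which $h$ processes $e$.

Let $N=\ker A$ and $r=\dim N$. Both $X$ and $\Omega$ are injective on $N$, so $W=\Omega N$ has dimension $r$. The space $\{B^\top\varphi:A^\top\varphi=0\}$ has dimension

$$\operatorname{rank}[A\ B]-\operatorname{rank}A\ge R-(R-r)=r.$$

Let $W'$ be an $r$-dimensional rational subspace of it.

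Some symmetric bilinear form pairs $W'$ and $W$ nondegenerately. Indeed, extend a basis $(d_i)$ of $W\cap W'$ to bases $(d_i,w_j)$ of $W$ and $(d_i,w'_j)$ of $W'$. Pair $d_i$ with itself and $w_j$ with $w'_j$, and set all other pairings to zero. The determinant of the pairing is therefore a nonzero polynomial on symmetric matrices. It is nonzero at some rational positive definite matrix $P$, and for this matrix

$$
w\in W,\quad BPw\in\operatorname{Im}A\quad\Longrightarrow\quad w=0. \tag{1}
$$

Define a rational $c\times c$ matrix $F$ by $FX=P\Omega$ on $N$, and $F=0$ on a complement of $XN$. Its image is $PW$. Since $FX-P\Omega$ vanishes on $\ker A$, there is a matrix $E$ with

$$FX=P\Omega+EA. \tag{2}$$

Obtain $\theta_e$ from $\theta$ by letting $h$ multiply its input on $e$ by $F$ before using it.

The new transfer matrix is $A+BFX$. If it annihilates a vector $\nu$, then (1) gives $FX\nu=0$. Hence $A\nu=0$, so $P\Omega\nu=0$ and $\nu=0$. Its rank is therefore $R$.

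Now let $(m,\delta)$ pass under $\theta_e$, and put $x=FXm$ and $\eta=F\delta$. The test at $h$ gives

$$(x+\eta)(x+\eta)^\top=xx^\top. \tag{3}$$

The test at the tail of a strand $f$ outside $e$ gives $\|\alpha_fm+\beta_f(x+\eta)\|=\|\alpha_fm+\beta_fx\|$. By (3), this says $\langle\alpha_fm,\beta_f\eta\rangle=0$. Summing with weights $\omega_f$ gives

$$\operatorname{tr}(\Omega m\eta^\top)=0. \tag{4}$$

The test at $t$ and (3) similarly give $Z+Z^\top=0$, where $Z=B\eta(Am)^\top$. The columns of $Z=-Z^\top$ thus lie in $\operatorname{Im}A$. The columns of $\eta(Am)^\top$ lie in $PW$, so (1) gives $\eta(Am)^\top=0$.

Together with (2) and (4), this yields $\operatorname{tr}(P^{-1}x\eta^\top)=0$. Multiplying (3) by $P^{-1}$ and taking traces, we obtain $\operatorname{tr}(P^{-1}\eta\eta^\top)=0$. Hence $\eta=0$, and the change $B\eta$ in the output vanishes. ∎

Different edges need different vectors $\theta_e$, and we merge them by interpolation. This is the only step that uses the hypothesis on oversized edges.

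If $e$ is not oversized, routing from $h_e$ to $t$ shows that $B_e(\theta)$ has generic rank $c_e$. Choose a rational $\theta_0$ at which $G$ and all $B_e$, $e\in\mathcal U$, have full column rank. Choose distinct integers $\tau_0$ and $\tau_e$, $e\in\mathcal U$, and a vector $\theta(\tau)$ of rational polynomials with

$$\theta(\tau_0)=\theta_0,\qquad\theta(\tau_e)=\theta_e .$$

Run the linear code with coefficients $\theta(\tau)$ on messages and errors whose entries are polynomials in $\tau$.

**Lemma 3.** *Suppose that no edge of $\mathcal U$ is oversized. Let $\delta(\tau)$ be an error on $e\in\mathcal U$ such that, at every node,*

$$\tilde Y_v(\tau)\tilde Y_v(\tau')^\top=Y_v(\tau)Y_v(\tau')^\top \tag{5}$$

*as polynomials in two variables. Then $\delta=0$.*

*Proof.* Write $[p]$ for the coefficient of $(\tau-\tau_e)^p$. By (5), $\tilde Y_v[p]\tilde Y_v[q]^\top=Y_v[p]Y_v[q]^\top$ for all $p,q$. The same identities hold for the output.

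Let $V_p\subseteq\mathbb R^L$ be spanned by the rows of $m[0],\dots,m[p-1]$. Modulo rows in $V_q$, we have $O[q]=G(\theta_e)m[q]$. Since $G(\theta_e)$ has rank $R$, the rows of $O[0],\dots,O[p-1]$ also span $V_p$. We claim that

$$
\tilde O[q]=O[q]\ \text{ for all } q<p\quad\Longrightarrow\quad \delta(\tau)\xi^\top=0\ \text{ for all }\xi\in V_p. \tag{6}
$$

Indeed, the premise gives $(\tilde O[j]-O[j])O[q]^\top=0$ for all $j$ and all $q<p$. Thus $B_e(\theta(\tau))\delta(\tau)\xi^\top=0$. The matrix $B_e(\theta(\tau))$ has full column rank over $\mathbb R(\tau)$, because it does at $\tau_0$. This proves (6).

Suppose that $\delta\ne0$, and let $\delta[p]$ be its first nonzero coefficient. The output is unchanged below order $p$, so by (6) the rows of $\delta[p]$ are orthogonal to $V_p$. Consequently $Y_v[p]$ and

$$\tilde Y_v[p]=Y_v[p]+B_{e,v}(\theta_e)\delta[p]$$

have the same projection on $V_p$. Their projections on $V_p^\perp$ therefore have equal Gram matrices.

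Let $\bar m$ be the projection of $m[p]$ on $V_p^\perp$. The projection of $Y_v[p]$ on $V_p^\perp$ is $G_v(\theta_e)\bar m$, so $(\bar m,\delta[p])$ passes under $\theta_e$. Since $\theta_e$ protects $e$, we get $\tilde O[p]=O[p]$.

By (6) again, the rows of $\delta[p]$ are orthogonal to $V_{p+1}$. If $x(\tau)$ is the error-free signal on $e$, the rows of $x[p]$ lie in $V_{p+1}$. The test at $h_e$ now gives

$$\|x[p]\|^2=\|x[p]+\delta[p]\|^2=\|x[p]\|^2+\|\delta[p]\|^2,$$

a contradiction. ∎

It remains to turn this into a code over finite alphabets.

*Proof (lower bound in Theorem 1).* Consider $R\times L$ matrices $m(\tau)$ of polynomials of degree less than $d$, with coefficients in $\{1,\dots,L\}$. There are $L^{RLd}$ of them, and $m(\tau)m(\tau')^\top$ takes at most $L^{3R^2d^2}$ values. Let $\mathcal M$ be a largest set on which this product is constant. The right side of (5) is then independent of the message, so each node can test (5).

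The transfer polynomials do not depend on $L$ or $d$. Hence, for constants $\kappa$ and $d_0$, each strand has at most $(\kappa L)^{L(d+d_0)}$ error-free values. With

$$n=\lceil L(d+d_0)\log_2(\kappa L)\rceil+1,$$

each edge can represent all its error-free values and the symbol $\bot$. Unused strings are read as $\bot$.

A node sends $\bot$ on all outgoing edges if it receives $\bot$, if (5) fails, or if a value it should send cannot be represented. Otherwise it applies the linear code. The terminal outputs $\bot$ if it receives $\bot$ or its test fails, and otherwise solves for $m(\tau)$. Without errors it decodes correctly.

After an error on $e$, only $h_e$ and its descendants can raise an alarm. By acyclicity their paths to $t$ avoid $e$, so every alarm reaches $t$. If no alarm is raised, Lemma 3 shows that the signal on $e$ was unchanged.

The rate is at least $(RLd-3R^2d^2)\log_2L/n$. This tends to $Rd/(d+d_0)$ as $L\to\infty$, and then to $R$ as $d\to\infty$. ∎

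The next two corollaries allow oversized edges. In both, $\mathcal U$ is nonempty.

**Corollary 1.** *Every instance satisfies $C(\mathcal I_d)\ge\min_{e\in\mathcal U}\lambda_e$.*

*Proof.* Lower each capacity $c_f$ to $\min\{c_f,\lambda(h_f,t)\}$. A flow from any node to $t$ puts at most $\lambda(h_f,t)$ units on $f$, so every such flow remains feasible. The new network thus has no oversized edge and has the same values $\lambda_e$. Apply Theorem 1 and the inequality $\mu_e\ge\lambda_e$. ∎

**Corollary 2.** *Suppose that the network is used in rounds of total length $n$, with the same faulty edge throughout. Suppose also that the nodes may post a total of $o(n)$ bits on a reliable channel heard by all nodes. Then the correction capacity is $\min_{e\in\mathcal U}\lambda_e$.*

*Proof.* If the adversary always sends zeros on $e$, the terminal side of a minimum cut of $\mathcal G-e$ learns at most $n\lambda_e+o(n)$ bits. This gives the upper bound.

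For the lower bound we use dispute control, as in [18]. Run a code from Corollary 1, of length $n_0$, in each of $n_0$ rounds. After each round the terminal posts whether it output $\bot$. At the first alarm, all nodes post what they sent and received in that round, which identifies the faulty edge. The failed message and the remaining ones are then routed around it. This takes one extra round and $O(n_0)=o(n)$ public bits. ∎

## IV. Reduction from Multiple-unicast to Network Error Detection

We now show that the hypothesis of Theorem 1 is sharp. Fix an integer $\sigma\ge1$ and put $\rho=2\sigma+7$. Let $\mathcal I$ be a multiple-unicast instance with $k$ pairs on a network $\mathcal N$. Split the edges of $\mathcal N$ into parallel unit edges.

To build $\mathcal I_d$, add a source $s$, a terminal $t$, and an edge $b$ from $s$ to $t$ of capacity $\sigma$. For each $i$, add a branch with $\rho$ nodes called *forks* and six nodes $\mathsf A_i,\mathsf A'_i,\mathsf B_i,\mathsf B'_i,\mathsf C_i,\mathsf D_i$.

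Each fork has one unit edge from $s$. These edges form three groups $a_i,p_i,q_i$, of sizes $1,\sigma+3,\sigma+3$. The remaining edges of the branch are as follows.

| Name | From | To | Edges |
|---|---|---|---|
| | fork of $a_i$ | $s_i$ | 1 unit edge |
| | forks of $a_i,p_i$ | $\mathsf A_i$ | 1 unit edge each |
| | forks of $q_i$ | $\mathsf A'_i$ | 1 unit edge each |
| | all $\rho$ forks | $\mathsf D_i$ | 1 unit edge each |
| $z_i$ | $t_i$ | $\mathsf A'_i$ | 1 unit edge |
| $e_i$ | $\mathsf A_i$ | $\mathsf B_i$ | 1 edge of capacity $\sigma+4$ |
| $e'_i$ | $\mathsf A'_i$ | $\mathsf B'_i$ | 1 edge of capacity $\sigma+4$ |
| $x_i$ | $\mathsf B_i$ | $\mathsf C_i$ | 2 unit edges |
| $y_i$ | $\mathsf B'_i$ | $\mathsf C_i$ | 3 unit edges |
| $u_i$ | $\mathsf B_i$ | $t$ | $\sigma+2$ unit edges |
| $w_i$ | $\mathsf B'_i$ | $t$ | $\sigma+1$ unit edges |
| $o_i$ | $\mathsf C_i$ | $t$ | 1 unit edge |
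| $g_i$ | $\mathsf D_i$ | $t$ | 3 unit edges |

Every edge is vulnerable. The total capacity leaving $s$ is $k\rho+\sigma$, as is the total capacity entering $t$.

**Theorem 2.** *The instance $\mathcal I_d$ has $C(\mathcal I_d)\le k\rho$, with equality if and only if $\mathcal I$ is weakly feasible.*

We first express weak feasibility through entropies. A vector is *almost entropic* if it is a limit of vectors of joint entropies of finitely valued random variables. These vectors form a closed convex cone [19].

**Lemma 4.** *A network coding instance is weakly feasible if and only if some almost entropic vector on its messages and edges has the following properties:*

- *the messages are independent, with entropies $r_j$;*
- *each edge $f$ has entropy at most $c_f$;*
- *each edge has zero entropy given the inputs of its tail, and each message has zero entropy given the inputs of any node demanding it.*

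*Proof.* Given codes as in the definition, take the uniform distribution on satisfied tuples, divide entropies by $n$, and pass to a limit point.

Conversely, take random variables with rational probabilities whose entropies are within $\epsilon$ of the vector. For suitable large $n$, let $\mathcal T$ be the set of length-$n$ sequences with exactly this empirical distribution. On $\mathcal T$, a component takes at most $2^{nH}$ values once some others are fixed, where $H$ is the corresponding conditional entropy. The message tuple takes at least $2^{n(\sum r_j-\epsilon)-o(n)}$ values.

Number the values of each message and edge component in binary. Give each element of $\mathcal T$ a label with two parts. The first records all bits of these numbers beyond the first $nr_j$ or $nc_f$. The second records, for each edge and each demand, the position of its value among the at most $2^{2\epsilon n}$ values compatible with the inputs of the node.

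Labels have $O(\epsilon n)$ bits. Fix a label occurring with the most message tuples. For this label all components fit their alphabets, and all edges and demands are functions of the relevant inputs. The resulting code satisfies a fraction $2^{-O(\epsilon n)}$ of the tuples. ∎

Now consider any code for $\mathcal I_d$, with a uniform message $M$. We use edge names for the error-free signals and omit the index of a fixed branch. Let $Z$ consist of all inputs of $t$ except $u$. The next lemma exploits the oversized edge $e$.

**Lemma 5.** $H(M\mid Z)\le I(x;y,u,o)$.

*Proof.* Given $M=m$, draw $x^*$ from the conditional distribution of $x$ given $(y,u,o)=(y(m),u(m),o(m))$. We claim that $(Z,x^*)$ determines $M$.

Suppose that $Z(m)=Z(m')$ and that a value $\xi$ of $x^*$ is possible under both messages. Since $\xi$ is possible under $m$, node $\mathsf C$ maps $(\xi,y(m))$ to $o(m)$. Since it is possible under $m'$, some message $m''$ has $x(m'')=\xi$ and $u(m'')=u(m')$.

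Send $m$, and replace the signal on $e$ by its value under $m''$. The terminal receives $u(m')$ and $Z(m)=Z(m')$. By (P), $m=m'$, which proves the claim. Therefore

$$H(M\mid Z)=I(M;x^*\mid Z)\le H(x^*)-H(x^*\mid M)=H(x)-H(x\mid y,u,o).\qquad∎$$

*Proof (upper bound and "⇒" part of Theorem 2).* Applying (P) to an error on $b$ shows that the other $k\rho$ edges out of $s$ determine $M$. Hence $C(\mathcal I_d)\le k\rho$.

Suppose that a code has rate at least $k\rho-\epsilon$. Measure entropies in units of $n$ bits.

Consider $x$ together with all inputs of $t$ other than $w$ and $o$. These signals determine $M$. Indeed, if $m$ and $m'$ agree on them, send $m$ and give $e'$ its value under $m'$. The terminal then receives the input of $m'$.

These signals have total capacity $k\rho$ and include $x$ and $u$. It follows that $H(x,u)\ge\sigma+4-\epsilon$, so $I(x;u)\le\epsilon$.

The edges in $Z$ have total capacity $k\rho-2$. By Lemma 5,

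$$2-\epsilon\le I(x;u)+I(x;y\mid u)+H(o)\le\epsilon+I(x,u;y)+1 .$$

The pair $(x,u)$ is a function of $(a,p)$, and $y$ is a function of $(z,q)$. Thus $I(a,p;z,q)\ge1-2\epsilon$.

Since $z$ is a function of $(a_1,\dots,a_k)$, and the $k\rho$ unit edges out of $s$ determine $M$, we have $H(p,q\mid a,z)\ge2\sigma+6-\epsilon$. Hence

$$I(a,p;z,q)\le I(a;z)+H(p)+H(q)-H(p,q\mid a,z)\le I(a;z)+\epsilon .$$

It follows that $H(a_i\mid z_i)\le3\epsilon$ in every branch. Also $H(a_i)\le1$ and $H(a_1,\dots,a_k)\ge k-\epsilon$. Regard the $a_i$ as the messages of $\mathcal I$, and let $\epsilon\to0$. A limit point of the normalized entropy vectors on these messages and the edges of $\mathcal N$ meets the conditions of Lemma 4. ∎

*Proof ("⇐" part of Theorem 2).* Take a code for $\mathcal I$ satisfying a fraction $2^{-\epsilon n}$ of the tuples, with $n=L^2$ large. Identify strings of $n$ bits with vectors in $\{1,\dots,2^L\}^L$.

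*The code.* Each branch receives $\rho$ such vectors from $s$, written

$$a,\qquad p=(\xi,u),\qquad q=(\zeta,\zeta',w).$$

The forks forward them. The network $\mathcal N$ runs its code on $(a_1,\dots,a_k)$ and delivers its estimate of $a$ on $z$. The other edges carry

$$e=(a,\xi,u),\quad e'=(z,\zeta,\zeta',w),\quad x=(a,\xi),\quad y=(z,\zeta,\zeta'),\quad o=\xi+\zeta .$$

The groups $u$ and $w$ are forwarded to $t$. The edges $g$ carry three linear forms in $(a,p,q)$, chosen below.

Let $\Pi$ be the $\sigma\times\rho$ matrix with entries $\Pi_{lj}=j^{\,l-1}$. Any $\sigma$ of its columns are independent, and its first row consists of ones. The source sends

$$b=\sum_i\Pi\,(u_i,w_i,o_i,g_i).$$

Put $\beta=\Pi(u,w,o,0)$, and consider five lists of linear forms in the symbols of a branch:

$$
\begin{aligned}
\mathcal L_1&=(w,\beta,a,\zeta,\zeta'),&\qquad \mathcal L_2&=(w,\beta,o,a,\xi),\\
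\mathcal L_3&=(u,\beta,a,\xi),&\qquad \mathcal L_4&=(u,\beta,o,\zeta),&\qquad \mathcal L_5&=(u,w,o).
\end{aligned}
$$

Each list has $\rho-3$ members, and they are independent. In the first two lists, only $\beta$ involves $u$, and its coefficient matrix on $u$ has rank $\sigma$. In the next two the same holds for $w$. The remaining forms are visibly independent.

Choose $g$, with positive integer coefficients, so that it completes every list to a basis. This only requires avoiding the zeros of five nonzero polynomials. By $\mathcal L_5$, the terminal can recover the message without using $b$.

Keep the messages whose tuple $(a_1,\dots,a_k)$ is satisfied in $\mathcal I$. Among them, keep a largest set on which the Gram matrix of the $k\rho$ vectors is constant. There are $2^{O(L)}$ Gram matrices, so $2^{(k\rho-\epsilon)n-O(L)}$ messages remain. Length $n+O(L)$ suffices to represent all error-free signals and $\bot$.

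Every node outside $\mathcal N$ tests the Gram matrix of its inputs and handles alarms as in Section III. These alarms reach $t$ along paths outside $\mathcal N$. Nodes of $\mathcal N$ replace invalid inputs by a fixed value. We show that, if no alarm is raised, the inputs of $t$ other than $b$ are correct.

*Errors on $b$ and on unit edges.* The case of $b$ is immediate. An error $\delta$ on a unit edge changes each input of $t$ other than $b$ by a nonnegative multiple of $\delta$. This is because all coefficients are nonnegative and no $z_i$ enters these inputs.

Without errors, these inputs sum to the first row of $b$. Equal Gram matrices have the same linear relations, so the test at $t$ enforces this relation. All the changes are therefore zero.

*Errors on $e$.* We use the fact that a change orthogonal to a vector must vanish if it preserves the length of that vector. The test at $\mathsf C$ enforces $a=z$, so $a$ is unchanged.

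Consider the change in $\xi$, which equals the change in $o$. By the test at $\mathsf C$, it is orthogonal to $a,\zeta,\zeta'$. By the test at $t$, it is orthogonal to all unchanged inputs of $t$, whose span contains $w,g,\beta$. Since $(\mathcal L_1,g)$ is a basis, it is orthogonal to $\xi$, and so it vanishes.

Now $o$ is unchanged. The change in any vector of $u$ is orthogonal to $w,g,\beta,o$ by the test at $t$, and to $a,\xi$ by the test at $\mathsf B$. Since $(\mathcal L_2,g)$ is a basis, this change vanishes too.

*Errors on $e'$.* The change in $\zeta$ is orthogonal to $a,\xi$ by the test at $\mathsf C$, and to $u,g,\beta$ by the test at $t$. It vanishes by $\mathcal L_3$. The change in any vector of $w$ is then orthogonal to $u,g,\beta,o$ by the test at $t$, and to $\zeta$ by the test at $\mathsf B'$. It vanishes by $\mathcal L_4$.

Letting $L\to\infty$ and then $\epsilon\to0$ gives $C(\mathcal I_d)=k\rho$. ∎

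To deduce undecidability we use Yashfe's theorem [14, Theorem 1]: no algorithm decides whether a given integer vector, indexed by the subsets of $[r]=\{1,\dots,r\}$, is almost entropic. Here $r$ is part of the input. The next lemma adapts constructions of Chan and Grant [20] and of Dougherty and Zeger [21].

**Lemma 6.** *Weak feasibility of multiple-unicast instances is undecidable.*

*Proof.* Let $\gamma$ be such an integer vector. We may assume that $\gamma\neq0$, $\gamma(\emptyset)=0$ and $0\le\gamma(J)\le\gamma([r])$ for all $J$, since the other cases are trivial.

One node holds a message $S$ of rate $\gamma([r])$. For $j\in[r]$ and nonempty $J\subseteq[r]$, it has outgoing edges $V_j,W_J,D_J$, of capacities $\gamma(j)$, $\gamma(J)$ and $\gamma([r])-\gamma(J)$. For each $j$, a separate node holds a message $K_j$ of rate $\gamma(j)$. An edge $P_j$ of capacity $\gamma(j)$ leaves a node receiving $V_j$ and $K_j$.

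Signals are passed to the nodes that use them on edges of the same capacity. Edges and messages of size zero are omitted. There are three kinds of demands:

$$S\text{ from }(V_J,D_J),\qquad S\text{ from }(P_j,K_j,D_{\{j\}}),\qquad K_j\text{ from }(P_j,W_J)\ \text{ for } j\in J,$$

where $V_J=(V_j)_{j\in J}$.

Suppose that this instance is weakly feasible, and take a vector from Lemma 4. The first demand gives $H(V_J)\ge\gamma(J)$. The second gives $H(P_j\mid K_j)\ge\gamma(j)$, so

$$H(V_j\mid P_j,K_j)=H(V_j\mid K_j)-H(P_j\mid K_j)=0.$$

By the third demand, $(P_j,W_J)$ then determines $(K_j,V_j)$, and

$$\gamma(j)\ge H(K_j,V_j\mid W_J)=\gamma(j)+H(V_j\mid W_J).$$

Thus $W_J$ determines $V_J$, and $H(V_J)=\gamma(J)$. So $\gamma$ is almost entropic.

Conversely, suppose that $\gamma$ is almost entropic. Approximate it by a rational distribution, and let $S$ be uniform on the length-$n$ sequences with that empirical distribution. Let $V_j$ be the $j$-th component, with its possible values identified with a cyclic group. Let $K_j$ be independent and uniform on that group. Put $P_j=V_j+K_j$ and $W_J=V_J$, and let $D_J$ be the position of $S$ among the sequences with the given $V_J$. Dividing entropies by $n$ and taking limits gives a vector as in Lemma 4.

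It remains to remove repeated demands. Suppose that a message $M$ of rate $r_0$ is demanded by nodes with inputs $Z_1$ and $Z_2$. Add a message $K$ of rate $r_0$ at a new node, and an edge $P$ of capacity $r_0$ computed from $(Z_1,K)$. Replace the two demands by $M$ from $(P,K)$ and $K$ from $(P,Z_2)$.

A code for the old instance extends by adding $K$ to the estimate of $M$ from $Z_1$. In the other direction, a vector as in Lemma 4 for the new instance has

$$H(M\mid Z_1)=H(M\mid Z_1,K)=0,\qquad r_0+H(M\mid Z_2)=H(M,K\mid Z_2)\le H(P)\le r_0 .$$

So weak feasibility is preserved in both directions. Repeat until each message is demanded once, and split each message into messages of unit rate. ∎

**Corollary 3.** *Fix $\eta>0$. No algorithm decides whether the single-error detection capacity reaches a given integer, or whether it equals $\mu$. This holds within each of the following classes of networks, with all edges vulnerable:*

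1. *networks in which every edge has capacity 1 or 5;*
2. *networks in which every edge satisfies $c_e\le(1+\eta)\lambda(h_e,t)$.*

*Proof.* Combine Theorem 2 and Lemma 6. For the first class take $\sigma=1$. For the second, note that only the edges $e_i,e'_i$ are oversized. They have capacity $\sigma+4$, and their heads have maximum flows $\sigma+3$ and $\sigma+2$ to $t$. Take $\sigma\ge2/\eta$.

Finally, $\mu$ is computable and $\mu\le\mu_b\le k\rho$. So $C(\mathcal I_d)=k\rho$ exactly when $\mu=k\rho$ and $C(\mathcal I_d)=\mu$. ∎

**Corollary 4.** *From a multiple-unicast instance $\mathcal I$ with $k$ pairs and unit edges, one can construct in polynomial time a single-source single-terminal network with all edges vulnerable, whose single-error correction capacity is $9k$ if and only if $\mathcal I$ is weakly feasible. If all messages of $\mathcal I$ start at one node, this is equivalent to asymptotic feasibility of unit rate in $\mathcal I$.*

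*Proof.* Take $\mathcal I_d$ with $\sigma=1$, and add a vulnerable edge from $s$ to $t$ of capacity $9k$. We show that the correction capacity of the new network is $C(\mathcal I_d)$.

Given a detection code, also send the message on the new edge. The terminal uses this copy exactly when the detection code outputs $\bot$, in which case the copy is intact.

Conversely, a correction code must have property (P) on the old edges. Otherwise an error under $m$ could not be distinguished from an error on the new edge under $m'$. A decoder that accepts only error-free inputs then gives a detection code of the same rate. The last statement follows from Section II-A. ∎

## V. Concluding Remarks

For the detection of one error, unequal capacities and protected edges do not by themselves make the capacity hard to find. The difficulty comes from a vulnerable edge that carries more than its head can forward to the terminal. Without such edges, the capacity is given by $|\mathcal U|+1$ maximum flow computations. With them it is undecidable, however small the relative excess.

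All our results concern deterministic codes and a single faulty edge. For separated sources, Corollary 4 concerns weak feasibility, so it does not settle the question of [8] for the vanishing-error capacity in that case. We also leave open whether $\mu$ approximates the detection capacity within a constant factor when oversized edges are present.
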